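# Sharp superlinear convergence exponents of the Krylov–Uzawa iteration for the Stokes problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient version of the Uzawa method is studied on the operator level, with exact Poisson solves, in a bounded domain of $\mathbf R^d$. If the boundary is of class $C^{m,\alpha}$, where $m\ge1$ and $0<\alpha\le1$, then the $k$th root of the $k$th error is $O(k^{-\beta})$. Here $\beta=m-1+\alpha$ for $d=2$, and $\beta=\min\{m-1+\alpha,1\}/(d-1)$ for $d\ge3$. The exponent cannot be increased in any of these classes. For planar $C^3$ domains, the bound $O(\ln k/k)$ of Axelsson and Karátson is improved to $o(k^{-2})$. For three-dimensional $C^3$ domains the best general bound is $O(k^{-1/2})$. The bound $O(k^{-2/3})$ stated by those authors fails on almost every ellipsoid, for a suitable entire right-hand side.

**Mathematics Subject Classification** 65J10 · 65F10 · 35P15 · 76D07

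## 1 Introduction

We consider the Stokes problem

$$
\begin{cases}-\Delta\mathbf u+\nabla p=\mathbf f\\ \operatorname{div}\mathbf u=0\\ \mathbf u|_{\partial\Omega}=0\end{cases}\tag{1.1}
$$

in a bounded domain $\Omega\subset\mathbf R^d$, $d\ge2$. Elimination of the velocity leads to a coercive equation for the pressure. The conjugate gradient (CG) method for this equation is the Krylov–Uzawa iteration [22]. We ask how its superlinear convergence depends on the dimension and on the regularity of the boundary. The iteration is carried out in function space, and the auxiliary Poisson problems are solved exactly.

Let $\mathcal E_k$ be the sum of the $H^1_0$ error of the velocity and the $L^2$ error of the pressure after $k$ steps. Axelsson and Karátson [3] derived superlinear convergence on $C^3$ domains from a compactness theorem of Crouzeix [9]. Their Theorem 5.2 states that $\mathcal E_k^{1/k}$ is $O(\ln k/k)$ for $d=2$ and $O(k^{-2/3})$ for $d=3$. We know of no later rates for this iteration; the recent geometric bounds in [11] concern convection–diffusion problems.

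The proof in [3] takes the singular values of the embedding $H^1(\Omega)\subset L^2(\Omega)$ to be of order $j^{-2/d}$. Their order is in fact $j^{-1/d}$, so that approach gives only $O(k^{-1/d})$. We show that the planar statement is nevertheless true and can be strengthened considerably, whereas the three-dimensional one is false. Our bounds are as follows.

| Dimension | Boundary | Bound for $\mathcal E_k^{1/k}$ | Optimality in the class |
|---|---|---|---|
| $d=2$ | $C^{m,\alpha}$, $0<\alpha\le1$ | $O(k^{-(m-1+\alpha)})$ | exponent optimal; order attained if $\alpha<1$ |
| $d=2$ | $C^m$ | $o(k^{1-m})$ | no fixed smaller order holds |
| $d=2$ | analytic | $O(e^{-ck})$ | not studied |
| $d\ge3$ | $C^{1,\alpha}$, $0<\alpha<1$ | $O(k^{-\alpha/(d-1)})$ | exponent optimal |
| $d\ge3$ | $C^{1,1}$ or smoother | $O(k^{-1/(d-1)})$ | order attained on almost every ellipsoid |

Here $m\ge1$. The upper bounds hold for all data. The lower bounds hold for suitable data, along a subsequence of the steps.

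The underlying spectral problem goes back to the Cosserats [7] and Mikhlin [17]; see [1,8,14] for recent accounts. In the plane it is tied to the Friedrichs operator [12,24], whose singular values were related to boundary smoothness in [16,18]. Our planar upper bounds are close in spirit to these works. For the Neumann–Poincaré operator, the decay exponent $\alpha/(d-1)$ was obtained with an arbitrarily small loss in [13].

Eigenvalue decay alone does not decide whether a CG estimate is sharp, because a multiple eigenvalue costs only one step. We therefore also estimate Vandermonde products of the eigenvalues from below. Potential theory has been used for CG estimates in [4]. To pass from one example to almost all members of a family, we use subharmonicity, as Christiansen [6] did for scattering resonances.

Sections 2 and 3 prepare the tools concerning the Stokes problem and the iteration. The spectral estimates follow in Sect. 4 and the main theorems in Sect. 5.

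## 2 Properties of the Stokes problem

### 2.1 The Schur complement operator

Unless stated otherwise, $\Omega$ is bounded and connected, with boundary of class $C^1$. We write $\|\cdot\|$ for the $L^2$ norm, $\delta(x):=\operatorname{dist}(x,\partial\Omega)$, and $s_j(A)$ for the singular values of a compact operator $A$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\Delta^{-1}:H^{-1}(\Omega)\to H^1_0(\Omega)$ be the Dirichlet solution operator and put

$$S:=\operatorname{div}\Delta^{-1}\nabla .$$

The pressure $p^*$ in (1.1) solves $Sp^*=\operatorname{div}\Delta^{-1}\mathbf f$ in the space $L^2_0(\Omega)$ of functions with mean zero. The operator $S$ is self-adjoint in $L^2(\Omega)$ and annihilates constants. It satisfies

$$\gamma^2\|p\|^2\le\|p\|_S^2:=\langle Sp,p\rangle=\|\nabla\Delta^{-1}\nabla p\|^2\le\|p\|^2\qquad(p\in L^2_0(\Omega)),\tag{2.1}$$

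where $\gamma>0$ is the inf-sup constant. By $\sigma(S)$ we mean the spectrum in $L^2_0(\Omega)$.

Let $M$ be the space of all harmonic functions in $L^2(\Omega)$, and let $P$ be the orthogonal projection onto $M$. Then $M^\perp=\Delta H^2_0(\Omega)$, and $S=I$ on $M^\perp$. Hence $S$ commutes with $P$, and we can define

$$K:=S|_M-\tfrac12I:M\to M .$$

We shall use Hardy's inequalities

$$\Big\|\int_s^\infty\varphi\,\Big\|_{L^2(0,\infty)}\le2\|s\varphi\|_{L^2(0,\infty)},\qquad\|v/\delta\|\le C\|\nabla v\|\quad(v\in H^1_0(\Omega)).\tag{2.2}$$

By duality, the second one gives

$$\|\operatorname{div}\Delta^{-1}\mathbf g\|\le C\|\delta\mathbf g\|.\tag{2.3}$$

We also recall that $v\in H^1_0(\Omega)$ whenever $v/\delta$ and $\nabla v$ are square integrable.

### 2.2 Boundary regularity and a weighted embedding

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For $m\ge1$ we write $\partial\Omega\in C^{m,\omega}$ if $\Omega$ is locally the region above the graph of a $C^m$ function whose $m$th derivatives have modulus of continuity at most $C\omega$. Every $C^m$ boundary belongs to such a class. Put

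$$\eta(r):=r^{m-1}\omega(r),\qquad\tau_k:=\eta\big(k^{-1/(d-1)}\big).\tag{2.4}$$

Concavity gives $\eta(\lambda r)\le\lambda^m\eta(r)$ for $\lambda\ge1$, so

$$0<\tau_k\le\tau_j\le(k/j)^m\tau_k\qquad(1\le j\le k).\tag{2.5}$$

Since $k^k\le e^kk!$ and $(k/j)^j\le e^{k-j}$, any sequence with property (2.5) satisfies

$$\prod_{j=1}^k\tau_j\le(e^m\tau_k)^k,\qquad\prod_{j=1}^k\tau_j^{\,j}\le(e^m\tau_k)^{k(k+1)/2}.\tag{2.6}$$

Let $Y_l$ be the Hilbert space with norm $\|f\|_{Y_l}^2:=\sum_{j=0}^l\|\delta^j\nabla^jf\|^2$. Interior estimates, summed over Whitney cubes, give

$$\|f\|_{Y_l}\le C_l\|f\|\qquad(f\in M).\tag{2.7}$$

**Lemma 2.1** *The singular values of the map $f\mapsto\eta(\delta)f$ from $Y_{3m}$ to $L^2(\Omega)$ are $O(\tau_j)$.*

*Proof* We use piecewise polynomial approximation in the manner of [5]. A dyadic Whitney decomposition of $\Omega$ has at most $C2^{\nu(d-1)}$ cubes of side $2^{-\nu}$. Fix $J$, and divide each cube with $\nu\le J$ into $\lceil2^{(J-\nu)/3}\rceil^d$ equal subcubes. Let $\Pi f$ be the $L^2$ projection of $f$ onto polynomials of degree less than $3m$ on each subcube, and let $\Pi f=0$ on the cubes with $\nu>J$. As $d/3<d-1$,

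$$\operatorname{rank}\Pi\le C\sum_{\nu\le J}2^{\nu(d-1)+(J-\nu)d/3}\le C2^{J(d-1)}.$$

On a cube $Q$ with $\nu\le J$, the Bramble–Hilbert lemma gives

$$\|\eta(\delta)(f-\Pi f)\|_{L^2(Q)}\le C\eta(2^{-\nu})2^{-m(J-\nu)}\|\delta^{3m}\nabla^{3m}f\|_{L^2(Q)},$$

and here $\eta(2^{-\nu})2^{-m(J-\nu)}\le\eta(2^{-J})$. On the other cubes $\eta(\delta)\le C\eta(2^{-J})$. Thus $\|\eta(\delta)(f-\Pi f)\|\le C\eta(2^{-J})\|f\|_{Y_{3m}}$, and the assertion follows from (2.5). ∎

**Lemma 2.2** *If $\partial\Omega\in C^{m,\omega}$, then there is a real function $\rho\in C^m(\overline\Omega)\cap C^\infty(\Omega)$ with the following properties. On $\partial\Omega$, $\rho=0$ and $\nabla\rho$ is a nonzero inward normal. In $\Omega$, $|\nabla^{m+1}\rho|\le C\omega(\delta)/\delta$.*

*Proof* Patching the local functions $x_d-\varphi(x')$ by a partition of unity gives $\rho_0\in C^{m,\omega}(\mathbf R^d)$ with the required boundary properties. Let $T_y$ be its Taylor polynomial of degree $m$ at $y$. As in [21, Chap. VI], put $\rho:=\sum_Q\theta_QT_{y_Q}$, where $(\theta_Q)$ is a Whitney partition of unity in $\Omega$ and $y_Q$ is the centre of $Q$.

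For fixed $x\in\Omega$ we have $\rho-T_x=\sum_Q\theta_Q(T_{y_Q}-T_x)$. Taylor's formula and $|\nabla^j\theta_Q|\le C\delta^{-j}$ yield

$$|\nabla^j(\rho-T_x)(x)|\le C\delta(x)^{m-j}\omega(\delta(x))\qquad(0\le j\le m+1).$$

Hence $\rho$ and $\rho_0$ have the same derivatives up to order $m$ on $\partial\Omega$. The case $j=m+1$ is the required bound. ∎

### 2.3 An identity for harmonic gradients

On a ball, the Cosserat eigenfunctions have the form $(|x|^2-1)\nabla h$ with $h$ harmonic. This suggests considering $\mathbf v:=\rho\nabla h$ in general. For smooth $\rho$ and harmonic $h$ we have $\operatorname{div}\mathbf v=\nabla\rho\cdot\nabla h$ and $\Delta\mathbf v=(\Delta\rho)\nabla h+2(\nabla^2h)\nabla\rho$. Therefore

$$\Delta\mathbf v-2\nabla\operatorname{div}\mathbf v=\big((\Delta\rho)I-2\nabla^2\rho\big)\nabla h.\tag{2.8}$$

If $\rho$ is as in Lemma 2.2 and $h\in M\cap H^1(\Omega)$, then $\mathbf v\in H^1_0(\Omega)^d$ by (2.7). Applying $\operatorname{div}\Delta^{-1}$ to (2.8), we get

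$$(I-2S)(\nabla\rho\cdot\nabla h)=\operatorname{div}\Delta^{-1}\big[\big((\Delta\rho)I-2\nabla^2\rho\big)\nabla h\big].\tag{2.9}$$

The next lemma shows that this identity describes $K$ on all of $M$, apart from finitely many dimensions.

**Lemma 2.3** *Let $\rho\in C^1(\overline\Omega)$, and let $\nabla\rho$ be a nonzero inward normal on $\partial\Omega$. Define*

$$T:M\cap H^1(\Omega)\to M,\qquad Th:=P(\nabla\rho\cdot\nabla h).$$

*Then there is a bounded operator $R:M\to M\cap H^1(\Omega)$ such that $TR-I$ has finite rank.*

*Proof* Fix $\varepsilon>0$. Take a maximal $r$-separated set $\{x_i\}\subset\partial\Omega$ and put $a_i:=\nabla\rho(x_i)$. Choose $\chi_i\in C_c^\infty(B(x_i,2r))$ with $0\le\chi_i\le1$ and $\sum\chi_i=1$ near $\partial\Omega$.

Near $x_i$ we use coordinates centred at $x_i$ whose last axis points along $a_i$. Let $r$ be so small that in $B(x_i,8r)$ we have $|\nabla\rho-a_i|\le\varepsilon$, and $\Omega$ is the region above a graph of slope at most $1/10$. For $w\in M$, define above this graph

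$$\psi_i(x',x_d):=-\frac1{|a_i|}\int_{x_d}^\infty(\chi_iw)(x',s)\,ds .$$

This function vanishes outside $B(x_i,3r)$, so it extends by zero to $\Omega$. It satisfies $a_i\cdot\nabla\psi_i=\chi_iw$. From (2.2), (2.7) and $\Delta w=0$ we obtain $\|\psi_i\|\le C\|w\|$ and

$$\|\nabla\psi_i\|\le C\|\delta\nabla(\chi_iw)\|,\qquad\|\Delta\psi_i\|\le C\|\delta\Delta(\chi_iw)\|\le C_\varepsilon\|w\|,$$

with $C$ independent of $\varepsilon$. Each point lies in at most $7^d$ of the balls $B(x_i,3r)$. Hence $\psi:=\sum\psi_i$ satisfies

$$\|\nabla\rho\cdot\nabla\psi-w\|\le C\varepsilon\|w\|+C_\varepsilon\|\delta w\|.$$

Choose $\varepsilon$ so that $C\varepsilon\le1/4$, and put $R_0w:=\psi-\Delta^{-1}\Delta\psi\in M\cap H^1(\Omega)$. The map $w\mapsto\delta w$ is compact on $M$ by Lemma 2.1. So is $w\mapsto\nabla\Delta^{-1}\Delta\psi$, because $L^2$ embeds compactly in $H^{-1}$. Consequently $\|TR_0w-w\|\le\frac12\|w\|$ on a closed subspace of finite codimension. Thus $TR_0=U+F$, where $U$ is invertible and $F$ has finite rank. We take $R:=R_0U^{-1}$. ∎

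### 2.4 The planar case

Let $d=2$. Denote by $\mathcal A$ the space of holomorphic functions in $L^2(\Omega)$, and by $\mathcal B$ the orthogonal projection onto it. The map $f\mapsto\mathcal B\bar f$ is the Friedrichs operator. Its relation to $S$ is known (cf. [9,24]), and we include the short proof.

**Lemma 2.4** *For $f\in\mathcal A$ we have*

$$S\operatorname{Re}f=\tfrac12\operatorname{Re}(f-\mathcal B\bar f).\tag{2.10}$$

*If $\zeta$ is a complex Lipschitz function vanishing on $\partial\Omega$, then*

$$\|K\operatorname{Re}f\|\le\tfrac12\|(1-\bar\partial\zeta)f\|.\tag{2.11}$$

*Proof* Let $\mathbf u:=\Delta^{-1}\nabla\operatorname{Re}f$ and $w:=u_1-iu_2$. Then $4\partial\bar\partial w=f'$, so $4\bar\partial w=f-\overline{f_*}$ for some $f_*\in\mathcal A$. Since $w\in H^1_0$, we have $\int(\bar\partial w)\psi=0$ for all $\psi\in\mathcal A$. This means that $f_*=\mathcal B\bar f$. Now (2.10) follows from $\operatorname{div}\mathbf u=2\operatorname{Re}\bar\partial w$.

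By (2.7) we also have $\zeta f\in H^1_0$, so $\int(\bar\partial\zeta)ff_*=0$. Hence $\|f_*\|^2=\int ff_*=\int(1-\bar\partial\zeta)ff_*$, which gives (2.11). ∎

## 3 Background on the iteration

### 3.1 The Krylov–Uzawa iteration

Let $\mathbf f\in H^{-1}(\Omega)^d$ and $p_0\in L^2_0(\Omega)$. Put $\mathbf u_0:=\Delta^{-1}(\nabla p_0-\mathbf f)$ and $w_0:=r_0:=\operatorname{div}\mathbf u_0$. One step of the iteration reads

$$
\begin{cases}
\mathbf z_k:=\Delta^{-1}\nabla w_k,\qquad\alpha_k:=\|r_k\|^2/\langle\operatorname{div}\mathbf z_k,w_k\rangle,\\
p_{k+1}:=p_k-\alpha_kw_k,\qquad\mathbf u_{k+1}:=\mathbf u_k-\alpha_k\mathbf z_k,\\
r_{k+1}:=\operatorname{div}\mathbf u_{k+1},\qquad w_{k+1}:=r_{k+1}+\|r_{k+1}\|^2\|r_k\|^{-2}w_k .
\end{cases}\tag{3.1}
$$

If $r_k=0$, all later iterates are set equal to the exact solution $(\mathbf u^*,p^*)$. We have $\mathbf u_k=\Delta^{-1}(\nabla p_k-\mathbf f)$; this field is called $\mathbf u_{k+1}$ in [3, Theorem 5.2]. Put

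$$e_k:=p_k-p^*,\qquad\mathcal E_k:=\|\nabla(\mathbf u_k-\mathbf u^*)\|+\|e_k\|.$$

By (2.1),

$$2\|e_k\|_S\le\mathcal E_k\le(1+\gamma^{-1})\|e_k\|_S.\tag{3.2}$$

We need two standard properties of the CG method, see [2,23]. First, $e_k=P_k(S)e_0$, where $P_k$ minimizes $\|P_k(S)e_0\|_S$ among the polynomials of degree at most $k$ with $P_k(0)=1$. Second, until termination the $P_k$ are orthogonal polynomials for the spectral measure of $r_0$. In particular, $P_k$ has $k$ zeros in $[\gamma^2,1]$.

### 3.2 Error estimates from above and below

The upper estimate is the classical one [23], with one extra factor for the eigenvalue $1$.

**Lemma 3.1** *If $K$ is compact, then $\|e_k\|_S\le(2\gamma^{-2})^{k-1}s_1(K)\cdots s_{k-1}(K)\,\|e_0\|_S$ for $k\ge1$.*

*Proof* Let $\mu_j$ be the nonzero eigenvalues of $K$ in $M\cap L^2_0(\Omega)$, ordered by decreasing modulus and continued by zeros if necessary. Put $\lambda_j:=\frac12+\mu_j\ge\gamma^2$. The polynomial $(1-\lambda)\prod_{j<k}(1-\lambda/\lambda_j)$ vanishes at $1,\lambda_1,\dots,\lambda_{k-1}$. At any other point $\lambda\in\sigma(S)$ we have $|1-\lambda|\le1$ and $|\lambda_j-\lambda|\le2|\mu_j|\le2s_j(K)$ for $j<k$. The minimizing property gives the result. ∎

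For the lower estimate we use the $k$th diameter of a compact set $E\subset\mathbf C$,

$$D_k(E):=\max_{z_0,\dots,z_k\in E}\ \prod_{i<j}|z_i-z_j|^{2/(k(k+1))}.$$

It is monotone in $E$, and a Lipschitz map increases it at most by the Lipschitz constant. Since $\prod_{j\le k}j!\ge(k/e^2)^{k(k+1)/2}$,

$$D_k(E)\ge e^{-2}\ell\quad\text{if $E$ contains $z_0,\dots,z_k$ with }|z_i-z_j|\ge\ell|i-j|/k.\tag{3.3}$$

**Theorem 3.2** *Let $(\tau_k)$ be any sequence satisfying (2.5) for some $m$.*

(i) *Let $c,\theta>0$. Suppose that for infinitely many $k$ there are eigenvalues $\lambda_0,\dots,\lambda_k$ of $S$, with eigenprojections $\Pi_i$, such that*

$$\prod_{i<j}|\lambda_i-\lambda_j|\ge(c\tau_k)^{k(k+1)/2},\qquad\|\Pi_ie_0\|\ge\theta^k\quad(0\le i\le k).$$

*Then $\limsup\mathcal E_k^{1/k}/\tau_k\ge ce^{-m}\theta^2$.*

(ii) *If $K$ is compact, then there is an initial error $e_0\in L^2_0(\Omega)$, independent of $(\tau_k)$, for which*

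$$\limsup_{k\to\infty}\frac{\mathcal E_k^{1/k}}{\tau_k}\ge\frac1{4e^m}\limsup_{k\to\infty}\frac{D_k(\sigma(S))}{\tau_k}.$$

*Proof* (i) The error $e_0$ has components in infinitely many eigenspaces, so the iteration does not terminate. Consider the matrix with entries $P_j(\lambda_i)\|\Pi_ie_0\|_S$, $0\le i,j\le k$. Its $j$th column has Euclidean norm at most $\|e_j\|_S$. The leading coefficient of $P_j$ has modulus at least $1$, because $P_j(0)=1$ and its zeros lie in $(0,1]$. The Vandermonde formula and Hadamard's inequality give

$$(\gamma\theta^k)^{k+1}(c\tau_k)^{k(k+1)/2}\le\prod_{j=0}^k\|e_j\|_S .$$

If $b>\limsup\mathcal E_j^{1/j}/\tau_j$, then $\|e_j\|_S\le C(b\tau_j)^j$ for all $j\ge1$. By (2.6), the right side is then at most $C^{k+1}(e^mb\tau_k)^{k(k+1)/2}$. Taking roots and letting $k\to\infty$, we find $c\theta^2\le e^mb$.

(ii) The eigenvalues are dense in $\sigma(S)$. For each $k$ choose a set $\Lambda_k$ of $k+1$ eigenvalues whose Vandermonde product is at least half of the maximum over $\sigma(S)$. (If $\sigma(S)$ is finite, there is nothing to prove.) Fix a unit eigenvector $\phi_\lambda$ for each eigenvalue $\lambda$, and put

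$$e_0:=\sum_{k\ge1}2^{-k}\sum_{\lambda\in\Lambda_k}\phi_\lambda .$$

The series converges and its coefficients are positive, so (i) applies with $\theta=1/2$. ∎

### 3.3 Operators depending on a parameter

**Lemma 3.3** *Let $v_k$ be plurisubharmonic functions on a domain $G\subset\mathbf C^n$ that are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly. Then $v:=\limsup v_k$ is finite at almost every point of $G\cap\mathbf R^n$.*

*Proof* A subsequence converges in $L^1_{\rm loc}(G)$ by [15, Theorem 4.1.9]. Hence $v$ is finite on a dense subset of $G$.

Let $n=1$. By the Brelot–Cartan theorem, $v$ agrees outside a polar set with a subharmonic function $v^*\ge v$. The set $\{v^*=-\infty\}$ is polar as well [19, Sects. 3.4–3.5]. Polar subsets of $\mathbf R$ have measure zero, so this case is proved.

For general $n$, take a polydisc in $G$ with real centre, and a point in it where $v$ is finite. Apply the case $n=1$ to one coordinate after another. By Fubini's theorem, $v$ is finite at almost every real point of the polydisc. ∎

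**Lemma 3.4** *Let $(\tau_k)$ satisfy (2.5).*

(i) *If $s_j(A)\le C_0\tau_j$ for all $j$, then $D_k(\sigma(A))\le2e^{2m}C_0\tau_k$.*

(ii) *Let $A(t)$ be a holomorphic family of operators on a domain $G\subset\mathbf C$, with $s_j(A(t))=O(\tau_j)$ locally uniformly in $t$. If $\limsup D_k(\sigma(A(t)))/\tau_k>0$ for one $t\in G$, then this holds for almost every real $t\in G$.*

*Proof* (i) Take distinct points of $\sigma(A)$, ordered so that $|z_0|\ge\dots\ge|z_k|$. For fixed $j$, Weyl's inequality and (2.6) give

$$\prod_{i=0}^{j-1}|z_i-z_j|\le2^j|z_0\cdots z_{j-1}|\le2^js_1(A)\cdots s_j(A)\le(2e^mC_0\tau_j)^j .$$

Multiply over $j$ and use (2.6) again.

(ii) By Słodkowski's theorem [20], $\log D_k(\sigma(A(t)))$ is subharmonic or identically $-\infty$ for every holomorphic family of bounded operators. In view of (i), Lemma 3.3 applies to $\log\big(D_k(\sigma(A(t)))/\tau_k\big)$. ∎

## 4 Spectral estimates for the Schur complement operator

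### 4.1 Decay of the eigenvalues

**Theorem 4.1** *Let $\partial\Omega\in C^{m,\omega}$, where $d=2$ or $m=1$. Then $s_j(K)\le C\tau_j$, with $\tau_j$ from (2.4). If $d=2$ and $\partial\Omega$ is real analytic, then $s_j(K)\le Ce^{-cj}$.*

*Proof* By (2.5), perturbations of finite rank do not affect the assertions.

Let $m=1$, and take $\rho$ from Lemma 2.2. Since $S$ commutes with $P$, we have $-2KTh=P(I-2S)(\nabla\rho\cdot\nabla h)$. Thus (2.9) and (2.3) give

$$\|KTh\|\le C\|\omega(\delta)\nabla h\|\qquad(h\in M\cap H^1(\Omega)).$$

Now (2.7) and Lemma 2.1 show that $s_j(KT)=O(\tau_j)$. By Lemma 2.3, $K-KTR$ has finite rank, so $s_j(K)=O(\tau_j)$.

Let $d=2$. The functions $p\in M$ with a single-valued harmonic conjugate $\tilde p$ form a closed subspace of finite codimension. Normalize $\tilde p$ to vanish at a fixed point. On compact subsets, $|\tilde p|\le C\|p\|$ by interior estimates. Moreover, $\|\delta\nabla\tilde p\|=\|\delta\nabla p\|\le C\|p\|$. The first inequality in (2.2), used in local coordinates, gives $\|\tilde p\|\le C\|p\|$. So $p\mapsto f:=p+i\tilde p$ is bounded into $\mathcal A$.

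By (2.11) and Lemma 2.1, it remains to find a Lipschitz function $\zeta$ vanishing on $\partial\Omega$ such that

$$|1-\bar\partial\zeta|\le C\eta(\delta).\tag{4.1}$$

This is a form of pseudoanalytic extension [10]. Near $\partial\Omega$, where $\bar\partial\rho\ne0$, put

$$b_1:=\frac1{\bar\partial\rho},\qquad b_{j+1}:=-\frac{\bar\partial b_j}{(j+1)\bar\partial\rho},\qquad\zeta:=\sum_{j=1}^mb_j\rho^j .$$

Then $\bar\partial\zeta=1+\rho^m\bar\partial b_m$. Each $b_j$ is a polynomial in $1/\bar\partial\rho$ and the derivatives of $\rho$ of order at most $j$. Hence $b_1,\dots,b_m$ and $\nabla b_1,\dots,\nabla b_{m-1}$ are bounded, and $|\nabla b_m|\le C\omega(\delta)/\delta$. After multiplication by a cut-off function equal to $1$ near $\partial\Omega$, the function $\zeta$ is Lipschitz and satisfies (4.1).

If $\partial\Omega$ is analytic, there is a holomorphic function $\mathcal S$ near $\partial\Omega$ that equals $\bar z$ on $\partial\Omega$, the Schwarz function. Take $\zeta:=\bar z-\mathcal S(z)$, multiplied by a cut-off as before. Then $1-\bar\partial\zeta$ has compact support in $\Omega$. Cover this support by finitely many discs whose doubles lie in $\Omega$. If $f$ vanishes to order $n$ at their centres, then $\|(1-\bar\partial\zeta)f\|\le C2^{-n}\|f\|$. These are $O(n)$ linear conditions on $f$, so $s_j(K)\le Ce^{-cj}$. ∎

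### 4.2 Lower estimates in the plane

**Theorem 4.2** *Let $d=2$ and $m\ge1$, and suppose that $\omega(r)/r\to\infty$ as $r\to0$. Then there is a simply connected domain with $\partial\Omega\in C^{m,\omega}$ for which $\limsup D_k(\sigma(S))/\tau_k>0$.*

*Proof* Choose multiples $n_1<n_2<\dots$ of $8$, and write $\omega_l:=\omega(1/n_l)$ and $\varepsilon_l:=\eta(1/n_l)$. If the $n_l$ grow fast enough, then

$$n_{l+1}>8n_l,\qquad\omega_{l+1}\le\omega_l/n_l^2,\qquad n_{l+1}\omega_{l+1}\ge2n_l\omega_l,\qquad\sum_l\varepsilon_l\le\tfrac12 .$$

In particular $\varepsilon_{l+1}\le\varepsilon_l/n_l^2$. Put $\psi(z):=\sum_l\varepsilon_lz^{n_l}$ on the closure of the unit disc $\mathbf D$. The modulus of continuity of $\psi^{(m-1)}$ is at most $\sum_l\omega_l\min\{2,n_lr\}$. Splitting the sum at $n_l=1/r$ shows that this is $O(\omega(r))$.

For real $|t|<1$, let $\Phi_t$ be a primitive of $1+t\psi$. Since $\operatorname{Re}\Phi_t'\ge1/2$, it is injective on $\overline{\mathbf D}$, and $\Omega_t:=\Phi_t(\mathbf D)$ has a $C^{m,\omega}$ boundary.

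Let $\varphi_a(z):=\sqrt{(a+1)/\pi}\,z^a$ for $a\ge0$. The functions $f_a:=(\varphi_a/\Phi_t')\circ\Phi_t^{-1}$ form an orthonormal basis of $\mathcal A$ on $\Omega_t$. The matrix

$$\Gamma(t)_{ab}:=\int_{\Omega_t}f_af_b=\int_{\mathbf D}\varphi_a\varphi_b\,\frac{1+t\bar\psi}{1+t\psi}$$

is real and symmetric, and the last expression extends it holomorphically to complex $|t|<1$. Let $\Pi_0$ be the projection onto the coordinate $a=0$ in $\ell^2$. Then

$$\Gamma(t)=\Pi_0+t\Lambda(t),\qquad\Lambda(t):=\sum_l\varepsilon_l\Gamma_l(t),\qquad\Gamma_l(t)_{ab}:=\int_{\mathbf D}\frac{\varphi_a\varphi_b\,\bar z^{\,n_l}}{1+t\psi}.$$

Here $\|\Gamma_l(t)\|\le2$, and $\Gamma_l(t)_{ab}=0$ for $a+b>n_l$. The first $l$ terms of $\Lambda(t)$ therefore have a sum of rank at most $n_l+1$, and the remainder has norm at most $4\varepsilon_{l+1}$. Hence $s_j(\Lambda(t))\le C\tau_j$. The same bound holds for the holomorphic family

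$$A(t):=t^{-1}\big(\Gamma(t)-\Gamma(t)^2\big)=\Lambda-\Pi_0\Lambda-\Lambda\Pi_0-t\Lambda^2 .$$

Consider the self-adjoint operator $A(0)$. Let $n=n_l$ and $n/8\le a\le n/4$, and let $\xi_a$ be the sum of the coordinate vectors with indices $a$ and $n-a$. Then $\Pi_0\xi_a=0$, $\Gamma_i(0)\xi_a=0$ for $i<l$, and

$$\Gamma_l(0)\xi_a=\theta_a\xi_a,\qquad\theta_a:=\frac{\sqrt{(a+1)(n-a+1)}}{n+1}.$$

Thus $\varepsilon_l\theta_a$ lies within $C\varepsilon_l/n^2$ of $\sigma(A(0))$. In this range $\theta_{a+1}-\theta_a\ge c/n$. For large $l$ and $k=n_l/8$, (3.3) gives $D_k(\sigma(A(0)))\ge c\varepsilon_l\ge c\tau_k$. By Lemma 3.4 there is a real $t\ne0$ with

$$\limsup D_k(\sigma(A(t)))/\tau_k>0 .$$

Fix this $t$. Let $\nu\ne0,1$ be an eigenvalue of the compact operator $\Gamma(t)$, with real eigenvector $(c_a)$. Then $f:=\sum c_af_a$ satisfies $\mathcal B\bar f=\nu f$. Also $\operatorname{Re}f\ne0$, since $f\circ\Phi_t$ is real on $(-1,1)$. By (2.10), $(1-\nu)/2\in\sigma(S)$. Moreover $1/2\in\sigma(S)$ by Theorem 4.1. Hence $\sigma(A(t))$ lies in the image of $\sigma(S)$ under the Lipschitz map $\lambda\mapsto2\lambda(1-2\lambda)/t$, and $\Omega_t$ has the required property. ∎

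### 4.3 Lower estimates on ellipsoids and their deformations

Let $B$ be the unit ball and put

$$g(\lambda):=\lambda(1-\lambda)(1-2\lambda).$$

Then $g(0)=g(1)=0$, $g'(1/2)=-1/2$, and $|g'|\le1$ on $[0,1]$. We first extend the upper estimate to complex deformations of a domain.

**Lemma 4.3** *Let $U\subset\mathbf R^n$ be open and connected. Let $\Phi_t:\overline B\to\mathbf R^d$ $(t\in U)$ be smooth embeddings that lie in a finite-dimensional space of maps and depend real analytically on $t$. Let $S_t$ be the Schur complement operator of $\Phi_t(B)$, pulled back to $L^2(B)$. Then $S_t$ extends holomorphically to a connected neighbourhood $G\subset\mathbf C^n$ of $U$ in which, locally uniformly,*

$$s_j(g(S_t))\le Cj^{-1/(d-1)}.$$

*Proof* Put $\nabla_t:=(D\Phi_t)^{-T}\nabla$, and define $\operatorname{div}_t$ and $\Delta_t$ accordingly. The components of $\nabla_t$ commute. For complex $t$ near a point $t_0\in U$, the operator $\Delta_t$ is uniformly strongly elliptic with smooth coefficients, and it is an isomorphism $H^1_0(B)\to H^{-1}(B)$. The required extension is $S_t=\operatorname{div}_t\Delta_t^{-1}\nabla_t$.

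With $\rho(y):=1-|y|^2$, define $\mathcal T_t:H^1(B)\times H^2_0(B)\to L^2(B)$ by

$$\mathcal T_t(\psi,z):=\nabla_t\rho\cdot\nabla_th+\Delta_tz,\qquad h:=\psi-\Delta_t^{-1}\Delta_t\psi .$$

Since $\Delta_th=0$, interior estimates give $\|\nabla h\|_{Y_3}\le C\|\psi\|_{H^1}$. The derivation of (2.8) uses only the product rule and the commutation of derivatives. Hence (2.9) holds with $\nabla_t$ in place of $\nabla$. Also $(I-S_t)\Delta_tz=0$. It follows that

$$\|g(S_t)\mathcal T_t(\psi,z)\|\le C\|\delta\nabla h\|,$$

and Lemma 2.1 gives $s_j(g(S_t)\mathcal T_t)\le Cj^{-1/(d-1)}$.

By Lemma 2.3 on $\Phi_{t_0}(B)$ and the relation $M^\perp=\Delta H^2_0$, there are a bounded operator $\mathcal R$ and a finite rank operator $F$ with $\mathcal T_{t_0}\mathcal R+F=I$. For $t$ near $t_0$, the operator $\mathcal T_t\mathcal R+F$ has an inverse of norm at most $2$. The estimate follows from

$$g(S_t)=\big(g(S_t)\mathcal T_t\mathcal R+g(S_t)F\big)(\mathcal T_t\mathcal R+F)^{-1}.\qquad∎$$

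For $a\in\mathbf C^d$ put $Q_a(x):=\sum a_ix_i^2$. For even $n$, let $\mathcal H_n$ be the space of homogeneous harmonic polynomials of degree $n$ that are even in every variable. Let $\pi$ be the projection onto harmonic polynomials along the multiples of $|x|^2$. We write

$$h_n:=\dim\mathcal H_n=\binom{n/2+d-2}{d-2},\qquad\kappa_n:=2n+d-2 .$$

We repeatedly use the formula

$$\Delta(|x|^2f)=(2d+4\deg f)f+|x|^2\Delta f\tag{4.2}$$

for homogeneous $f$. It shows that for $n\ge2$ and $p\in\mathcal H_n$,

$$Z_n(q)p:=\tfrac12\pi(\nabla Q_q\cdot\nabla p)=\sum_{i=1}^dq_i\Big(x_i\partial_ip-\frac{|x|^2\partial_i^2p}{\kappa_n-2}\Big).\tag{4.3}$$

In particular, $Z_n(\mathbf 1)=nI$ for $\mathbf 1:=(1,\dots,1)$. The *discriminant* of a matrix with eigenvalues $\beta_i$ is $\prod_{i<j}(\beta_i-\beta_j)^2$.

**Lemma 4.4** *For even $n\ge2$, the discriminant $R_n(q)$ of $(\kappa_n-2)Z_n(q)$ is a nonzero homogeneous polynomial in $q$ of degree $h_n(h_n-1)$, with integer coefficients.*

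*Proof* The elements of $\mathcal H_n$ with integer coefficients form a lattice of full rank. By (4.3), the matrix of $(\kappa_n-2)Z_n(q)$ in a basis of this lattice consists of integer linear forms in $q$. So it remains to find a $q$ for which the eigenvalues are simple.

Let $C_n(q)$ be the compression of multiplication by $Q_q$ to $\mathcal H_n\subset L^2(\partial B)$. Suppose $\sum q_i=0$, and write $Q_qp=\pi(Q_qp)+|x|^2f$. Then $C_n(q)p=\pi f$, and (4.2) gives $\pi f=2Z_n(q)p/(\kappa_n+2)$. Hence, for every real $q$, the operator $Z_n(q)$ differs from a positive multiple of $C_n(q)$ by a multiple of $I$.

We show by induction on $d$ that $C_n(q)$ has simple eigenvalues for some real $q$. For $d=2$ or $n=0$ the space is one-dimensional. Let $d\ge3$, write $x=(x',x_d)$, and mark objects in $d-1$ variables by a prime. Restriction to $x_d=0$ maps $\mathcal H_n$ isomorphically onto

$$\bigoplus_{l\le n,\ l\text{ even}}|x'|^{n-l}\mathcal H_l' .$$

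The element corresponding to $|x'|^{n-l}h$, $h\in\mathcal H_l'$, has the form $G_l(|x'|^2,x_d^2)h(x')$ with $G_l$ independent of $h$. Restrict (4.3) to $x_d=0$ and use $\partial_d^2p=-\Delta'p$. This shows that $Z_n((0,\dots,0,1))$ acts on the $l$th summand as the scalar

$$\frac{n(n+d-3)-l(l+d-3)}{\kappa_n-2}.$$

These numbers are distinct. Polar coordinates in $x'$ show that the compression of $C_n((q',0))$ to the $l$th summand is a positive multiple of $C_l'(q')$. By induction, and because discriminants are polynomials, one $q'$ makes the eigenvalues of each of these compressions simple. First order perturbation theory for symmetric matrices now gives simple eigenvalues for $q=(\varepsilon q',1)$ with small $\varepsilon\ne0$. ∎

For $a\in(0,\infty)^d$ let $\Omega_a:=\{Q_a<1\}$. We apply Lemma 4.3 to $\Phi_a(y):=(a_i^{-1/2}y_i)_{i=1}^d$. For complex $a\in G$, we identify polynomials in $x$ with functions on $B$ by substituting $x=\Phi_a(y)$. Then $\nabla_a$ becomes the ordinary gradient, and $Q_a-1$ becomes $|y|^2-1$.

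The map $w\mapsto\Delta((Q_a-1)w)$ is injective and does not raise degrees. It is therefore bijective on the polynomials of degree at most $n$, for every $n$. Hence $S_a$ does not raise degrees, which is the classical observation of [7]. Moreover, $\Delta S_ap=\Delta p$, and $S_a$ commutes with the coordinate reflections. So $S_a$ is block triangular on $\bigoplus_{l\le n}\mathcal H_l$. Its diagonal blocks are holomorphic in $a$ and are given by

$$S_n(a)p=\operatorname{div}(Q_a\mathbf w),\qquad\Delta(Q_a\mathbf w)=\nabla p\qquad(p\in\mathcal H_n),\tag{4.4}$$

where $\mathbf w$ is homogeneous of degree $n-1$.

**Theorem 4.5** *Let $d\ge3$. For $N\ge2$, let $\lambda_0,\dots,\lambda_k$ be the eigenvalues, with multiplicity, of all the blocks $S_n(a)$ with even $n\in[N,2N]$, so that $k\asymp N^{d-1}$. For almost every $a\in(0,\infty)^d$ there is $c>0$ such that, for infinitely many $N$,*

$$\prod_{i<j}|\lambda_i-\lambda_j|\ \ge\ \prod_{i<j}|g(\lambda_i)-g(\lambda_j)|\ \ge\ \big(ck^{-1/(d-1)}\big)^{k(k+1)/2}.\tag{4.5}$$

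*Proof* We begin by expanding the blocks at the ball. For $a=\mathbf 1$, (4.2) gives $\mathbf w=\mathbf w_0:=\nabla p/(2\kappa_n)$. Therefore

$$S_n(\mathbf 1)=\sigma_nI,\qquad\sigma_n:=n/\kappa_n .$$

Let $a=\mathbf 1+\varepsilon q$ with $\sum q_i=0$, and write $\mathbf w=\mathbf w_0+\varepsilon\mathbf w_1+O(\varepsilon^2)$. By (4.4), the field $|x|^2\mathbf w_1+Q_q\mathbf w_0$ is harmonic, so it equals $\pi(Q_q\mathbf w_0)$. The derivative of $S_n(a)p$ at $\varepsilon=0$ is thus

$$\frac1{2\kappa_n}\sum_j\partial_j\pi f_j,\qquad f_j:=Q_q\partial_jp .$$

For $f$ homogeneous of degree $n+1$, write $f=\pi f+|x|^2\tilde f$. Modulo $|x|^2$ we have $\Delta f\equiv2\kappa_n\tilde f$, and hence

$$\partial_j\pi f=\pi\big(\partial_jf-\kappa_n^{-1}x_j\Delta f\big).$$

Further, $\sum\partial_jf_j=\nabla Q_q\cdot\nabla p$ and $\sum x_j\Delta f_j=2(n-1)\nabla Q_q\cdot\nabla p$. So the derivative equals $d\kappa_n^{-2}Z_n(q)p$. Since $S_n(a)$ is invariant under scaling of $a$, we obtain for arbitrary $q$

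$$S_n(\mathbf 1+\varepsilon q)=\sigma_nI+\frac{\varepsilon d}{\kappa_n^2}\Big(Z_n(q)-\frac nd\sum_iq_i\,I\Big)+O(\varepsilon^2).\tag{4.6}$$

Now let $F_N(a)$ be the discriminant of $\bigoplus_nNg(S_n(a))$, where $n$ runs over the even integers in $[N,2N]$. This function is holomorphic in $G$. By Lemmas 4.3 and 3.4(i), locally uniformly in $G$,

$$|F_N(a)|\le\big(ND_k(\sigma(g(S_a)))\big)^{k(k+1)}\le e^{Ck^2}.\tag{4.7}$$

By (4.6), the Taylor expansion of $F_N(\mathbf 1+q)$ starts in degree $\nu:=\sum_nh_n(h_n-1)=O(N^{2d-3})$ with the term

$$\prod_{n<n'}\big(Ng(\sigma_n)-Ng(\sigma_{n'})\big)^{2h_nh_{n'}}\ \prod_n\Big(\frac{dNg'(\sigma_n)}{\kappa_n^2(\kappa_n-2)}\Big)^{h_n(h_n-1)}\ \prod_nR_n(q).$$

We estimate the three products for large $N$. We have $\sigma_{n'}-\sigma_n=(d-2)(n'-n)/(\kappa_n\kappa_{n'})$ and $\sigma_n\to1/2$. Hence $N|g(\sigma_n)-g(\sigma_{n'})|\ge c(n'-n)/N$. Since

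$$\sum_{n<n'}\log\frac N{n'-n}=O(N^2),\qquad h_n\asymp N^{d-2},$$

the first product is at least $e^{-Ck^2}$. The second is at least $N^{-C\nu}\ge e^{-Ck^2}$. By Lemma 4.4, the third is a nonzero polynomial with integer coefficients, so one of its coefficients has modulus at least $1$.

Cauchy's inequality now shows that the maximum of $|F_N|$ over a fixed small polydisc centred at $\mathbf 1$ is at least $e^{-Ck^2}$. Together with (4.7), this allows us to apply Lemma 3.3 to $k^{-2}\log|F_N|$. We obtain the second inequality in (4.5). The first follows from $|g'|\le1$ on $[0,1]$. ∎

**Corollary 4.6** *Let $d\ge3$. Every smooth embedding $\Phi:\overline B\to\mathbf R^d$ is a $C^\infty$ limit of embeddings whose images satisfy $\limsup k^{1/(d-1)}D_k(\sigma(S))>0$.*

*Proof* We may assume that $\Phi$ preserves orientation. The maps $\Phi(0)+s^{-1}(\Phi(sy)-\Phi(0))$, $0<s\le1$, join $\Phi$ to an affine map. This affine map can be joined to $\Phi_a$, where $a$ satisfies (4.5). Embeddings form an open set in $C^1(\overline B)^d$. Therefore a Bernstein polynomial of high degree of the resulting path gives a family of embeddings $\Psi_t$, polynomial in $t$ on an open interval containing $[0,1]$, with $\Psi_0=\Phi_a$ and $\Psi_1=\Phi$.

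By (4.5) and Lemmas 4.3 and 3.4(ii), $\limsup k^{1/(d-1)}D_k(\sigma(g(S_t)))>0$ for almost every $t\in[0,1]$. Since $g(0)=g(1)$, we have $\sigma(g(S_t))=g(\sigma(S))$ for the operator $S$ of $\Psi_t(B)$. As $g$ is Lipschitz, it remains to take such $t$ tending to $1$. ∎

### 4.4 Lower estimates on Hölder domains

Let $d\ge3$. We produce many separated eigenvalues by placing small bumps on a flat part of the boundary. Fix a nonzero radial function $\varphi\in C_c^\infty(\mathbf R^{d-1})$ with $0\le\varphi\le1$ and support in $|x'|<1/3$. Put $\mathbf H_t:=\{x_d>t\varphi(x')\}$ and $B_L:=\{|x|<L\}$.

**Lemma 4.7** *For every $q>0$ there are $C_q,\mu_q>0$ with the following property. If $0<\mu<\mu_q$, then there are $0<t\le C_q\mu$ and $\lambda\in\{\frac12-\mu,\frac12+\mu\}$ such that*

$$\operatorname{dist}(\lambda,\sigma(S))\le C_q\mu^{-1}L^{-q}$$

*for every $L\ge2$ and every domain $\Omega$ which, after a translation and a dilation, coincides with $\mathbf H_t$ in $B_{3L}$.*

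*Proof* All constants may depend on $q$. Let $X_t$ be the completion of $C_c^\infty(\mathbf H_t;\mathbf C^d)$ for the inner product $[\mathbf u,\mathbf w]:=\int\nabla\mathbf u:\nabla\bar{\mathbf w}$. Define the self-adjoint operator $W_t$ in $X_t$ by

$$[W_t\mathbf u,\mathbf w]=\int\operatorname{div}\mathbf u\,\operatorname{div}\bar{\mathbf w}.$$

Define $W_\Omega$ in $H^1_0(\Omega)^d$ in the same way. On each of these domains $W=\operatorname{div}^*\operatorname{div}$ and $S=\operatorname{div}\operatorname{div}^*$, so the two operators have the same nonzero spectrum.

On the half-space $\mathbf H_0$, a harmonic function $p\in L^2$ has the partial Fourier transform $c(\xi)e^{-|\xi|x_d}$. Thus $p=\partial_dh$, with $h$ harmonic and $\nabla h\in L^2$. Identity (2.8) with $\rho=x_d$ gives $Sp=p/2$. On the orthogonal complement of these functions $S=I$. Hence

$$\sigma(W_0)\subset\{0,\tfrac12,1\}.\tag{4.8}$$

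Fix an integer $n\ge\max\{d,4q+1\}$. Let $X_t^n$ consist of the fields satisfying $\mathbf u(O_\vartheta x)=e^{in\vartheta}O_\vartheta\mathbf u(x)$ for all rotations $O_\vartheta$ of the $(x_1,x_2)$-plane. This subspace reduces $W_t$. The Cartesian components of its elements contain only the angular frequencies $n-1,n,n+1$. Thus, for every bounded radial weight $\theta$,

$$\big\|\theta\mathbf u/|x|\big\|\le(n-1)^{-1}\|\theta\nabla\mathbf u\|\qquad(\mathbf u\in X_t^n).\tag{4.9}$$

*Step 1: choice of $t$ and $\lambda$.* The shear $x_d\mapsto x_d-t\varphi(x')$ turns the two forms defining $W_t$ into forms on $X_0^n$ that are norm continuous in $t$. So $\sigma(W_t|_{X_t^n})$ is continuous in the Hausdorff metric. Put

$$h:=(x_1+ix_2)^n\big(|x'|^2+(x_d+1)^2\big)^{1-n-d/2},\qquad\mathbf v:=(x_d-t\varphi)\nabla h\in X_t^n .$$

The function $h$ is harmonic, being a Kelvin transform. By (2.8),

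$$[(I-2W_t)\mathbf v,\mathbf w]=t\int_{\mathbf H_t}\big((\Delta\varphi)I-2\nabla^2\varphi\big)\nabla h\cdot\bar{\mathbf w}.\tag{4.10}$$

In particular, $1/2$ is an eigenvalue of $W_0|_{X_0^n}$. In view of (4.8), the function

$$\mu(t):=\max\big\{|\lambda-\tfrac12|:\ \lambda\in\sigma(W_t|_{X_t^n})\cap[\tfrac14,\tfrac34]\big\}$$

is well defined and continuous for small $t\ge0$, and $\mu(0)=0$.

The symmetric tensor $\Sigma:=|\nabla h|^2I-2\operatorname{Re}(\nabla h\otimes\nabla\bar h)$ is divergence free. Taking $\mathbf w=\mathbf v$ in (4.10) and integrating by parts twice, we get

$$[(I-2W_t)\mathbf v,\mathbf v]=t\int_{\mathbf H_0}x_d\,\nabla^2\varphi:\Sigma+O(t^2)=t\int_{x_d=0}\varphi\,\big(|\nabla'h|^2-|\partial_dh|^2\big)+O(t^2).$$

The last integral is positive. Indeed, on the support of $\varphi$ we have $|\nabla'h|\ge3n|h|$ and $|\partial_dh|\le(2n+d-2)|h|$.

On the other hand, (4.10) and Hardy's inequality show that $(I-2W_t)\mathbf v$ has norm $O(t)$. The spectral component of $\mathbf v$ outside $[\frac14,\frac34]$ therefore has norm $O(t)$. It follows that $ct\le2\mu(t)[\mathbf v,\mathbf v]+O(t^2)$, so $\mu(t)\ge ct$ for small $t$. For small $\mu$, the intermediate value theorem gives $t\le C\mu$ with $\mu(t)=\mu$. Let $\lambda$ be a spectral point at which this maximum is attained.

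*Step 2: decay.* We use a weighted estimate of Agmon type. Put $\theta(x):=\min\{\max\{1,|x|\},L\}^q$. Suppose that $\mathbf y\in X_0^n$ satisfies $|[\mathbf y,\mathbf w]|\le b\|\theta^{-1}\nabla\mathbf w\|$ for all $\mathbf w\in X_0^n$. By (4.9), $\big\||\nabla\theta|\,\mathbf y\big\|\le\frac14\|\theta\nabla\mathbf y\|$. The choice $\mathbf w=\theta^2\mathbf y$ then gives

$$\|\theta\nabla\mathbf y\|\le3b.\tag{4.11}$$

In particular, $W_0$ is bounded on $X_0^n$ in the norm $\|\theta\nabla\cdot\|$, uniformly in $L$. By (4.8), $(W_0-\lambda)^{-1}$ is a quadratic polynomial in $W_0$ with coefficients $O(1/\mu)$. So its norm is $O(1/\mu)$, both with and without the weight.

Choose a unit vector $\mathbf u\in X_t^n$ for which $(W_t-\lambda)\mathbf u$ has norm at most $L^{-q}$. Let $\chi$ be smooth and radial, with $\chi=0$ in $B_1$ and $\chi=1$ outside $B_2$. Then $\chi\mathbf u\in X_0^n$. By the product rule and (4.9), for $\mathbf w\in X_0^n$,

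$$[(W_0-\lambda)\chi\mathbf u,\mathbf w]=[(W_t-\lambda)\mathbf u,\chi\mathbf w]+\ell(\mathbf w),\qquad|\ell(\mathbf w)|\le C\|\nabla\mathbf w\|_{L^2(B_2)}.$$

By (4.11), we can thus write $(W_0-\lambda)\chi\mathbf u=\mathbf y_1+\mathbf y_2$ with $\|\nabla\mathbf y_1\|\le CL^{-q}$ and $\|\theta\nabla\mathbf y_2\|\le C$. Applying the resolvent, we obtain

$$\|\nabla\mathbf u\|_{L^2(|x|>L)}\le C\mu^{-1}L^{-q}.$$

*Step 3: transfer to $\Omega$.* We may assume that $\mu^{-1}L^{-q}$ is small, since otherwise the assertion is trivial. Multiply $\mathbf u$ by a radial cut-off that equals $1$ in $B_L$, is supported in $B_{2L}$ and has gradient $O(1/L)$. By (4.9), the resulting field $\tilde{\mathbf u}$ has norm at least $1/2$, and $(W_t-\lambda)\tilde{\mathbf u}$ has norm at most $C\mu^{-1}L^{-q}$.

Any $\mathbf w\in H^1_0(\Omega)^d$ can be cut off to an element of $X_t$ that is supported in $B_{3L}$ and unchanged in $B_{2L}$. By Hardy's inequality in $\mathbf R^d$, this increases its norm by at most a constant factor. Hence $(W_\Omega-\lambda)\tilde{\mathbf u}$ also has norm at most $C\mu^{-1}L^{-q}$. Since $\lambda\ge1/4$, and $\sigma(S)$ is invariant under translations and dilations, the lemma follows. ∎

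**Theorem 4.8** *For $d\ge3$ and $0<\alpha<1$ there is a domain with $\partial\Omega\in C^{1,\alpha}$ such that $\limsup k^\beta D_k(\sigma(S))=\infty$ for every $\beta>\alpha/(d-1)$.*

*Proof* Start from a smooth bounded domain that coincides with $\mathbf H_0$ in $B_2$. Choose disjoint balls $U_l\subset B_1$, $l\ge2$, centred on $\{x_d=0\}$. For fixed $l$ and large $k$ put

$$q:=4l,\qquad L:=k^{1/l},\qquad r:=c_lk^{-1/(d-1)-1/l}.$$

If $c_l$ is small, then $U_l$ contains $k+1$ disjoint balls of radius $3Lr$ with centres $(x_i',0)$. Apply Lemma 4.7 to

$$\mu_i:=\frac{r^\alpha}{2C_q}\Big(1+\frac ik\Big)\qquad(0\le i\le k).$$

It gives $t_i\le r^\alpha$ and $\lambda_i=\frac12\pm\mu_i$. In the $i$th ball, replace the boundary by the graph $x_d=t_ir\varphi((x'-x_i')/r)$.

Whatever is done outside $U_l$, each $\lambda_i$ then lies within $C_lr^{-\alpha}k^{-4}$ of $\sigma(S)$. Since $r\ge c_l/k$, this distance is at most $C_l'r^\alpha k^{-2}$. Moreover $|\lambda_i-\lambda_j|\ge|\mu_i-\mu_j|$. If $k=k_l\ge l$ is chosen large enough, (3.3) gives

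$$D_{k_l}(\sigma(S))\ge c_l'r^\alpha\ge k_l^{-\alpha/(d-1)-2/l}.$$

Carry out this construction for every $l$. The bumps have disjoint supports and uniformly bounded $C^{1,\alpha}$ norms, so the resulting boundary is of class $C^{1,\alpha}$. ∎

## 5 Superlinear convergence rates of the Krylov–Uzawa iteration

We now translate the spectral estimates into the main results.

**Theorem 5.1** *Let $\Omega\subset\mathbf R^d$ be a bounded domain, $m\ge1$, and $\omega$ a modulus. For all $\mathbf f\in H^{-1}(\Omega)^d$, all $p_0\in L^2_0(\Omega)$ with $p_0\ne p^*$, and all $k\ge1$, the iteration (3.1) satisfies*

$$
\Big(\frac{\mathcal E_k}{\mathcal E_0}\Big)^{1/k}\le
\begin{cases}
C\,\omega\big(k^{-1/(d-1)}\big)&\text{if }d\ge2\text{ and }\partial\Omega\in C^{1,\omega},\\[2pt]
C\,k^{1-m}\omega(1/k)&\text{if }d=2\text{ and }\partial\Omega\in C^{m,\omega},\\[2pt]
C\,e^{-ck}&\text{if }d=2\text{ and }\partial\Omega\text{ is real analytic}.
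\end{cases}
$$

*The constants $C,c>0$ are independent of $\mathbf f$, $p_0$ and $k$.*

*Proof* By (3.2) and Lemma 3.1, $\mathcal E_k/\mathcal E_0\le C^ks_1(K)\cdots s_{k-1}(K)$. In the first two cases, Theorem 4.1 and (2.6) bound this by $(C\tau_k)^k/\tau_k$. By (2.5), $1/\tau_k\le k^m/\tau_1\le C^k$, and the estimate follows. In the analytic case the bound is $C^ke^{-ck(k-1)/2}$. ∎

**Theorem 5.2** *The iteration (3.1) satisfies the following lower estimates.*

(i) *Let $d=2$ and $m\ge1$, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\to0$. There is a simply connected $C^{m,\omega}$ domain on which, for every $\mathbf f$ and a suitable $p_0$,*

$$\limsup_{k\to\infty}\frac{\mathcal E_k^{1/k}}{k^{1-m}\omega(1/k)}>0 .$$

(ii) *Let $d\ge3$. For almost every $a\in(0,\infty)^d$ there is an entire right-hand side $\mathbf f$ such that, on the ellipsoid $\Omega_a$ and with $p_0=0$,*

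$$\limsup_{k\to\infty}k^{1/(d-1)}\mathcal E_k^{1/k}>0.\tag{5.1}$$

(iii) *Let $d\ge3$. Every smooth domain whose closure is diffeomorphic to a closed ball is a $C^\infty$ limit of domains on which (5.1) holds for every $\mathbf f$ and a suitable $p_0$.*

(iv) *Let $d\ge3$ and $0<\alpha<1$. There is a $C^{1,\alpha}$ domain on which, for every $\mathbf f$ and a suitable $p_0$, $\limsup k^\beta\mathcal E_k^{1/k}=\infty$ for all $\beta>\alpha/(d-1)$.*

*Proof* For (i), (iii) and (iv), take $p_0:=p^*+e_0$ with $e_0$ from Theorem 3.2(ii). The assertions then follow from Theorem 4.2, Corollary 4.6 and Theorem 4.8, respectively.

For (ii), take $a$ as in Theorem 4.5. For even $n\ge2$, consider the orthogonal complement of $\bigoplus_{l<n}\mathcal H_l$ in $\bigoplus_{l\le n}\mathcal H_l\subset L^2(\Omega_a)$. The self-adjoint operator $S$ leaves it invariant and is similar to $S_n(a)$ on it. Let $\phi_{n,1},\dots,\phi_{n,h_n}$ be a real orthonormal eigenbasis of this space, and put

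$$p^*:=\sum_{n\ge2\text{ even}}e^{-n^2}\sum_{i=1}^{h_n}\phi_{n,i},\qquad\mathbf f:=\nabla p^* .$$

On any compact subset of $\mathbf C^d$, polynomials of degree $n$ with unit norm in $L^2(\Omega_a)$ are bounded by $C^n$. Hence $p^*$ is entire. It has mean zero, and $(0,p^*)$ solves (1.1).

For $p_0=0$ we have $e_0=-p^*$. Its component in the eigenspace of each $\lambda_i$ in (4.5) has norm at least $e^{-4N^2}$. This is at least $e^{-Ck}$, because $k\asymp N^{d-1}$ and $d\ge3$. Theorem 3.2(i) gives (5.1). ∎

**Corollary 5.3** *Let $m\ge1$ and $0<\alpha\le1$. The estimate $\mathcal E_k^{1/k}=O(k^{-\beta})$ holds for all bounded $C^{m,\alpha}$ domains in $\mathbf R^d$ and all data if and only if*

$$\beta\le\begin{cases}m-1+\alpha&(d=2),\\[2pt]\min\{m-1+\alpha,\,1\}/(d-1)&(d\ge3).\end{cases}$$

*For $\partial\Omega\in C^3$ we have*

$$\mathcal E_k^{1/k}=\begin{cases}o(k^{-2})&(d=2),\\ O(k^{-1/2})&(d=3).\end{cases}$$

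*There is no positive sequence $\varepsilon_k\to0$ for which $O(\varepsilon_kk^{-2})$, respectively $O(\varepsilon_kk^{-1/2})$, holds for all $C^3$ domains and all data.*

*Proof* The upper estimates follow from Theorem 5.1, since every $C^m$ boundary is $C^{m,\omega}$ for some modulus $\omega$. For $d\ge3$, optimality follows from Theorem 5.2(ii) and (iv).

For $d=2$ we use Theorem 5.2(i). If $\alpha<1$, take $\omega(r)=r^\alpha$. If $\alpha=1$, apply it with $m+1$ and $\omega(r)=r^\varepsilon$ for arbitrarily small $\varepsilon>0$. For the class $C^3$, and likewise for any $C^m$, choose a modulus with $\omega(r)\ge\sqrt r$ and $\omega(1/k)\ge\sqrt{\varepsilon_k}$. ∎

**Remark 5.4** (i) Theorem 5.2(ii) disproves the three-dimensional estimate in [3, Theorem 5.2]. By part (iii), it fails on a dense set of smooth domains diffeomorphic to a ball.

(ii) The exceptional set in Theorem 5.2(ii) is not empty. On a ball in dimension $d\ge3$, the distinct eigenvalues of $S$ other than $1$ are $n/(2n+d-2)=\frac12+O(1/n)$, $n\ge1$. Using each of them once in the proof of Lemma 3.1 gives $\mathcal E_k^{1/k}=O(1/k)$. Thus the high multiplicities make the ball an unusually favourable example.

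(iii) For $d\ge3$ and $\alpha<1$ we have proved that the exponent $\alpha/(d-1)$ is optimal, but not that the order $k^{-\alpha/(d-1)}$ is attained exactly.

## References

1. Ando, K., Kang, H., Miyanishi, Y., Putinar, M.: Geometric analysis on spaces of harmonic fields. arXiv:2612.49808
2. Axelsson, O.: *Iterative Solution Methods*. Cambridge University Press, Cambridge (1994)
3. Axelsson, O., Karátson, J.: Krylov improvements of the Uzawa method for Stokes type operator matrices. *Numer. Math.* **148**, 611–631 (2021)
4. Beckermann, B., Kuijlaars, A.B.J.: Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.* **39**, 300–329 (2001)
5. Birman, M.Sh., Solomyak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73**, 331–355 (1967)
6. Christiansen, T.: Several complex variables and the distribution of resonances in potential scattering. *Commun. Math. Phys.* **259**, 711–728 (2005)
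7. Cosserat, E., Cosserat, F.: Sur la déformation infiniment petite d'un ellipsoïde élastique. *C. R. Acad. Sci. Paris* **127**, 315–318 (1898)
8. Costabel, M., Crouzeix, M., Dauge, M., Lafranche, Y.: The inf-sup constant for the divergence on corner domains. *Numer. Methods Partial Differ. Equ.* **31**, 439–458 (2015)
9. Crouzeix, M.: On an operator related to the convergence of Uzawa's algorithm for the Stokes equation. In: *Computational Science for the 21st Century*, pp. 242–249. Wiley, Chichester (1997)
10. Dyn'kin, E.M.: The pseudoanalytic extension. *J. Anal. Math.* **60**, 45–70 (1993)
11. Francesconi, F., Karátson, J., Lados, B., Rowlett, J.: Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues. arXiv:2610.14946
12. Friedrichs, K.: On certain inequalities and characteristic value problems for analytic functions and for functions of two variables. *Trans. Am. Math. Soc.* **41**, 321–364 (1937)
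13. Fukushima, S., Kang, H., Miyanishi, Y.: Decay rate of the eigenvalues of the Neumann–Poincaré operator. arXiv:2304.04772
14. Gazzola, F., Grunau, H.-C., Sperone, G.: A unified approach to the divergence equation and related functional inequalities. arXiv:2608.25861
15. Hörmander, L.: *The Analysis of Linear Partial Differential Operators I*, 2nd edn. Springer, Berlin (1990)
16. Lin, P., Rochberg, R.: On the Friedrichs operator. *Proc. Am. Math. Soc.* **123**, 3335–3342 (1995)
17. Mikhlin, S.G.: The spectrum of a family of operators in the theory of elasticity. *Russ. Math. Surv.* **28**(3), 45–88 (1973)
18. Putinar, M., Shapiro, H.S.: The Friedrichs operator of a planar domain. *Oper. Theory Adv. Appl.* **113**, 303–330 (2000)
19. Ransford, T.: *Potential Theory in the Complex Plane*. Cambridge University Press, Cambridge (1995)
20. Słodkowski, Z.: On subharmonicity of the capacity of the spectrum. *Proc. Am. Math. Soc.* **81**, 243–249 (1981)
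21. Stein, E.M.: *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton (1970)
22. Verfürth, R.: A combined conjugate gradient-multi-grid algorithm for the numerical solution of the Stokes problem. *IMA J. Numer. Anal.* **4**, 441–455 (1984)
23. Winther, R.: Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* **17**, 14–17 (1980)
24. Zsuppán, S.: On the spectrum of the Schur complement of the Stokes operator via conformal mapping. *Methods Appl. Anal.* **11**, 133–154 (2004)
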